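# Sharp Rates for Tractable Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Collina, Goel, Gupta and Roth showed that two conversation-calibrated forecasters reach $\epsilon$-agreement within $O(1/(\epsilon^2\delta))$ rounds on a $1-\delta$ fraction of days. Under the same hypotheses, we prove that $O(\log(1/\delta)/\epsilon^2)$ rounds suffice. We then determine the worst case including its leading constant. As $\epsilon\to0$ with negligible calibration error, it is $(1+o(1))\Psi^{-1}(\delta)/\epsilon^2$ rounds, uniformly in $\delta\le1/2$. Here $\Psi$ is the survival function of Brownian motion in the unit interval, and $\Psi^{-1}(\delta)\sim\frac{2}{\pi^2}\ln\frac1\delta$. Two perfect Bayesians attain this bound, so relaxing Bayesian rationality to calibration costs nothing to first order.

The logarithmic bound holds even if the human is not calibrated, provided the human predicts almost as well as they would by repeating the model. We also give a reduction from arbitrary interactive predictors that achieves the bound for every number of days. Finally, we obtain tight bounds for vector-valued predictions and for action feedback.

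## 1 Introduction

Suppose that a radiologist and a predictive model review scans together. They trade risk estimates for each scan until their numbers are close, and later both learn the diagnosis. Collina, Goel, Gupta and Roth [CGGR25] proved that such exchanges end quickly and improve accuracy under *conversation calibration*, a relaxation of Bayesian rationality that an efficient algorithm can enforce. A hospital relying on their theorem would still face three difficulties.

1. Reliability is expensive. Reducing the fraction of unresolved cases tenfold multiplies the bound on conversation length by ten.
2. The guarantee starts late. It needs on the order of $1/(\epsilon^6\delta^3)$ cases.
3. The radiologist must be calibrated, and the designer of the model cannot arrange that.

This paper addresses all three, and identifies the exact asymptotic price of reliability.

### 1.1 Our Model and Results

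We use the model of [CGGR25]. On each of $T$ days, a *model* and a *human* see private features and take turns predicting an adversarially chosen label in $[0,1]$. They stop once two consecutive predictions differ by less than $\epsilon$. An agent is conversation calibrated if its predictions at each round are calibrated conditionally on the message it has just received.

**The Canonical Setting.** The main theorem of [CGGR25] says that a $1-\delta$ fraction of conversations end within $1/(\epsilon^2\delta-\beta)$ rounds, where $\beta<\epsilon^2\delta$ measures calibration error. We move this quantity inside a logarithm.

**Theorem 1.1** (Informal, see Theorem 3.1). *Under the same hypotheses, a $1-\delta$ fraction of conversations end within*
$$3+\frac4{\epsilon^2}\ln\frac{3\epsilon^2}{2(\epsilon^2\delta-\beta)}$$
*rounds, with the same rate of improvement in accuracy.*

To describe the exact answer, let $\Psi(s)$ be the probability that standard Brownian motion started at $1/2$ stays in $(0,1)$ until time $s$. For $s>0$,
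$$\Psi(s)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2s/2}\le\frac4\pi e^{-\pi^2s/2}.$$

**Theorem 1.2** (Informal, see Theorem 3.2 and Corollary 6.2). *As $\epsilon\to0$ with $\beta=o(\epsilon^2\delta)$, the worst-case number of rounds is $(1+o(1))\Psi^{-1}(\delta)/\epsilon^2$, uniformly in $\delta\le1/2$. The same is true for Bayesians with a common prior.*

For $\delta=0.01$ and small $\epsilon$, this replaces $100/\epsilon^2$ by about $0.98/\epsilon^2$.

**Weaker Assumptions and Fewer Days.** If the model is calibrated, the human only needs regret to repeating the model's message that is a constant factor below $\epsilon^2$ per day. The threshold $\epsilon^2$ is sharp (Corollary 3.6). Our analysis also lowers the number of days needed by the algorithm of [CGGR25] to $O(1/(\epsilon^6\delta))$. A different algorithm removes the requirement entirely.

**Theorem 1.3** (Informal, see Theorem 3.7). *Any interactive predictor can be wrapped, with constant work per message, so that its squared error at each round, summed over all days, grows by only $O(\log(1/\epsilon))$. For every $T$ and $\delta$, two wrapped predictors agree within $O(\log(1/\delta)/\epsilon^2)$ rounds on a $1-\delta$ fraction of days.*

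**Other Feedback Models.** The table lists round bounds for small calibration error.

| Setting | [CGGR25] | This paper |
|---|---|---|
| $[0,1]$ | $O(1/(\epsilon^2\delta))$ | $(1+o(1))\Psi^{-1}(\delta)/\epsilon^2$ |
| $[0,1]^d$, in $\ell_\infty$ | $O(d/(\epsilon^2\delta))$ | $\Theta(d\log(1/\delta)/\epsilon^2)$ |
| Distributions on $d$ outcomes, in $\ell_1$ | $\mathrm{poly}(d)/(\epsilon^2\delta)$, from the row above | $\Theta(\log d\log(1/\delta)/\epsilon^2)$ |
| Actions (stopping rule in Section 5) | $O(1/(\epsilon\delta))$ | $\Theta(\log(1/\delta)/\epsilon)$ |

Appendix A treats more than two parties.

### 1.2 Related Work

**Agreement.** The subject begins with Aumann [Aum76] and the dialogues of Geanakoplos and Polemarchakis [GP82]. Aaronson [Aar05] proved the bound $1/(\epsilon^2\delta)$ for Bayesians. The picture of a conversation as a random walk between two barriers is his, as is an example in which exchanging expectations takes nearly $1/\epsilon^2$ rounds. He asks for agreement at one common round. We follow [CGGR25] in stopping each conversation at its first agreement. Our upper and lower bounds concern that protocol, and not the communication complexity of arbitrary protocols.

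Later work studies when agreement aggregates information [CGGGRS25], how to find short protocols with high utility [BEHR26], and how calibration helps language models collaborate [SHGCRG26]. We know of no earlier improvement to the round bound of [CGGR25] for calibrated agents.

**Martingales.** Exponential tails for exit times of bounded martingales are classical. Approximately calibrated transcripts are not martingales, and Section 3 shows that they obey the same tail law nonetheless. We turn the value function of the martingale problem into a potential, in the manner of Burkholder's method [FRS18], using the tangent-line form of proper scoring rules [Sav71]. Our bound for distributions uses the entropy argument of Neyman [Ney13]. Our example for actions is the extremal process behind Dubins's upcrossing inequality [Dub62].

**Calibration and Online Learning.** Distance to calibration and its relation to Lipschitz tests come from [BGHN23]. The one-round decrease in squared error is the key step of [CGGR25]. Our reduction uses the Prod update [CMS07]. Negative quadratic terms in regret bounds are studied in [HZC22], and protecting one expert through a lopsided prior goes back to [EKMW08, SNL14]. We use these known tools to force agreement.

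## 2 Preliminaries

### 2.1 Agreement Protocols

Fix $\epsilon\in(0,1]$. On day $t$ the message at round $k$ is $p^{t,k}$. The model speaks at odd rounds and the human at even rounds. In the *canonical setting*, messages and labels $y^t$ lie in $[0,1]$, and the conversation length $\ell^t$ is the first $k\ge2$ with $|p^{t,k}-p^{t,k-1}|<\epsilon$. If a cap on rounds cuts a conversation off, we set $\ell^t=\infty$, and our statements refer to rounds up to the cap. Let
$$S_k=\{t:\ell^t\ge k\},\qquad N_k=|S_{k+1}|.$$
Thus $N_k$ counts the days still unresolved after round $k$. It is nonincreasing, and $N_1=T$.

The total loss after round $k$ holds finished conversations at their last message:
$$L_k=\sum_{t=1}^T\mathrm{Loss}\big(p^{t,\min(k,\ell^t)},y^t\big).$$
Unless stated otherwise, $\mathrm{Loss}(p,y)=(p-y)^2$. Inside a sum over $S_k$ we abbreviate $x=p^{t,k-1}$, $z=p^{t,k}$ and $y=y^t$.

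### 2.2 Calibration

A sequence $(q^t)$ is *perfectly calibrated* if $\sum_{t:q^t=v}(y^t-v)=0$ for every $v$. The *distance to calibration* of a sequence is its $\ell_1$ distance to the nearest perfectly calibrated one.

Each agent has a bucket width $g$, with $1/g$ an integer. At a round $k\ge2$ where it speaks, divide $[0,1]$ into buckets of width $g$, and split $S_k$ according to the bucket containing $p^{t,k-1}$.

**Definition 2.1** (Conversation Calibration [CGGR25]). Let $f$ be nonnegative, nondecreasing and concave. An agent is $(f,g)$-conversation-calibrated if, at each of its rounds $k\ge2$, its predictions on each part of size $\tau$ have distance to calibration at most $f(\tau)$.

With subscripts $h$ and $m$ for the human and the model, the error parameter of [CGGR25] is
$$\beta=3\left(g_h+g_m+\frac{f_h(g_hT)}{g_hT}+\frac{f_m(g_mT)}{g_mT}\right).$$

We need only an aggregate form of this condition.

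**Definition 2.2** (Slack). Let $e_k$ be the sum of the distances to calibration over the parts of $S_k$, and let $E_k=gN_{k-1}+4e_k$. For $b,R\ge0$, an agent has *slack* $(b,R)$ if $E_k\le bN_{k-1}+R$ at each of its rounds $k\ge2$.

By Jensen's inequality, an $(f,g)$-conversation-calibrated agent has $e_k\le f(gN_{k-1})/g$. It therefore has slack $(g,\,4f(gT)/g)$. If $f(\tau)\le c\sqrt\tau$, it also has slack $(2g,\,4c^2/g^2)$, because $4c\sqrt{N/g}\le gN+4c^2/g^2$.

We call a transcript *exactly calibrated* if, for every $k\ge2$, the mean label on the days of $S_k$ with any given pair $(x,z)$ is $z$. Then $e_k=0$ for every $g$.

Any finite martingale with rational probabilities gives an exactly calibrated transcript. List its paths as days, with multiplicities proportional to their probabilities. Use the successive values as messages and the last value as the label.

## 3 Agreement in the Canonical Setting

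We state an explicit bound first and the sharp bound second.

**Theorem 3.1.** *Let the agents have slacks $(b_h,R_h)$ and $(b_m,R_m)$, with $\kappa=2\epsilon^2-b_h-b_m>0$. Then for every $k\ge2$,*
$$N_k\le\frac32\left(Te^{-\kappa(k-2)/6}+\frac{R_h+R_m}\kappa\right).\tag{1}$$
*In particular, if they are $(f_h,g_h)$- and $(f_m,g_m)$-conversation-calibrated and $\beta<\epsilon^2\delta$ for some $\delta\le1$, then on a $1-\delta$ fraction of days they agree within*
$$K=2+\left\lceil\frac4{\epsilon^2}\ln\frac{3\epsilon^2}{2(\epsilon^2\delta-\beta)}\right\rceil$$
*rounds. Moreover, for all $1\le j<k$,*
$$L_k\le L_j-\sum_{i=j+1}^k(\epsilon^2N_i-E_i).\tag{2}$$

For conversation-calibrated agents, $E_i+E_{i+1}\le2\beta T$. So any two consecutive rounds that leave $\delta T$ days unresolved lower the average squared error by at least $2(\epsilon^2\delta-\beta)$, which is the rate in [CGGR25].

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$, with the following property. If $\epsilon\le c$ and both agents have slack $(c\epsilon^2,R)$, then for every $K\ge2$,*
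$$N_K\le(1+\gamma)\,T\,\Psi\big((1-\gamma)\epsilon^2K\big)+\frac{CR}{\epsilon^2}.$$

Section 6 shows that the first term is optimal up to $\gamma$ and the second up to $C$.

**Corollary 3.3.** *If $f_h(\tau),f_m(\tau)=O(\sqrt\tau)$ and $g_h=g_m=1/\lceil4/\epsilon^2\rceil$, then $N_k\le\frac32Te^{-\epsilon^2(k-2)/6}+O(\epsilon^{-6})$.*

This is (1) with slack $(2g,O(g^{-2}))$. It applies to the Converse algorithm of [CGGR25], for which $O(1/(\epsilon^6\delta))$ days therefore suffice.

The idea behind Theorem 3.1 is simple. Each round removes about $\epsilon^2$ of squared error per unresolved day. The analysis of [CGGR25] charges this to a total budget of $T$. But only unresolved days can still improve, so the available budget shrinks in proportion to their number, and the decay is geometric. For Theorem 3.2 we replace squared error by a proper loss that changes from round to round.

Calibration enters both proofs only through the next lemma.

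**Lemma 3.4.** *Suppose $F:[0,1]^2\to[-M,M]$ is $M$-Lipschitz in each argument. Then for every $k\ge2$,*
$$\Big|\sum_{t\in S_k}F(x,z)(y-z)\Big|\le\frac{ME_k}2.$$

*Proof.* Replace $x$ by the midpoint $\bar x$ of its bucket. This changes the sum by at most $MgN_{k-1}/2$.

Next, on each part of $S_k$, replace the predictions $z$ by a nearest perfectly calibrated sequence. The map $z\mapsto F(\bar x,z)(y-z)$ is $2M$-Lipschitz, so this changes the sum by at most $2Me_k$. The resulting sum vanishes on each level set within each part. ∎

We will use the identity
$$(x-y)^2-(z-y)^2=(z-x)^2+2(z-x)(y-z).\tag{3}$$
Sum it over $S_k$ and apply Lemma 3.4 with $F=z-x$. Since $|z-x|\ge\epsilon$ on $S_{k+1}$, we get
$$L_{k-1}-L_k\ge\epsilon^2N_k-E_k.\tag{4}$$

The next lemma converts inequalities like (4) into geometric decay. It holds for any loss and any stopping rule.

**Lemma 3.5.** *Let the loss take values in $[0,B]$, and let $k_i=1+ir$ for a block length $r\ge1$. Suppose that for every $i\ge0$,*
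$$L_{k_i}-L_{k_{i+1}}\ge aN_{k_{i+1}}-bN_{k_i}-R,$$
*where $0\le b<a\le2B$ and $R\ge0$. Then, with $\kappa=a-b$,*
$$N_{k_i}\le\frac32\left(Te^{-\kappa i/(3B)}+\frac R\kappa\right).$$
*For $r=2$, this gives $N_k\le\frac32\big(Te^{-\kappa(k-2)/(6B)}+R/\kappa\big)$ for every $k\ge2$.*

*Proof.* Define
$$A_i=\sum_{t:\ell^t>k_i}\big(\mathrm{Loss}(p^{t,k_i},y^t)+2B\big),$$
so that $2BN_{k_i}\le A_i\le3BN_{k_i}$. Only the days in this sum contribute to $L_{k_i}-L_{k_{i+1}}$. A day that ends during the block removes a term of size at least $2B$. Hence
$$
\begin{aligned}
A_{i+1}-A_i&\le-(L_{k_i}-L_{k_{i+1}})-2B(N_{k_i}-N_{k_{i+1}})\\
&\le-\kappa N_{k_i}-(2B-a)(N_{k_i}-N_{k_{i+1}})+R\\
&\le-\frac\kappa{3B}A_i+R.
\end{aligned}
$$
Iterating from $A_0\le3BT$ gives $A_i\le3B\big(Te^{-\kappa i/(3B)}+R/\kappa\big)$. Now divide by $2B$. For the last claim take $i=\lfloor(k-1)/2\rfloor$. ∎

*Proof of Theorem 3.1.* Summing (4) gives (2). Adding two consecutive instances of (4) gives the hypothesis of Lemma 3.5 with $r=2$, $B=1$, $a=2\epsilon^2$, $b=b_h+b_m$ and $R=R_h+R_m$. This proves (1).

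For conversation-calibrated agents we may take $b=g_h+g_m\le\beta/3$ and $R=4T(\beta/3-b)$. Since $\beta\le\epsilon^2$, we have $\kappa/6\ge\epsilon^2/4$ and
$$\frac{3R}{2\kappa T}=\frac{2\beta-6b}{2\epsilon^2-b}\le\frac\beta{\epsilon^2}.$$
So $N_k/T\le\frac32e^{-\epsilon^2(k-2)/4}+\beta/\epsilon^2$, which is at most $\delta$ at $k=K$. ∎

*Proof of Theorem 3.2.* The potential is built from Brownian survival in a slightly wider interval. The extra width keeps it positive on all of $[0,1]$, so that every finished conversation releases a definite amount.

**Step 1: the value function.** Put $\sigma=\gamma/5$, $W=1+2\sigma$ and $\lambda=\pi^2/(2W^2)$. The probability that Brownian motion started at $x$ stays in $(-\sigma,1+\sigma)$ until time $s$ is
$$u(s,x)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{e^{-j^2\lambda s}}j\sin\frac{j\pi(x+\sigma)}W.$$
The exit-time density $v=-u_s=-u_{xx}/2$ is a nonnegative solution of the heat equation. By the strong maximum principle it is positive for $s>0$ and $x\in[0,1]$. So $u(s,\cdot)$ is concave, and by symmetry its maximum is $u(s,1/2)=\Psi(s/W^2)$.

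Fix $s_*>0$ with $u(s_*,\cdot)\ge1-\sigma$ on $[0,1]$. After multiplication by $e^{\lambda s}$, the function $u$ and each of its derivatives converge uniformly, as $s\to\infty$, to their $j=1$ terms. For $u$ and $v$ these limits are positive on $[0,1]$. By compactness there are $0<\mu\le M$, depending only on $\gamma$, such that on $[s_*,\infty)\times[0,1]$,
$$u,\,v\ge\mu e^{-\lambda s},\qquad |u_x|,\,|u_{xx}|,\,v,\,|v_x|,\,|v_s|\le Me^{-\lambda s}.\tag{5}$$
Set $c=\min\{\sigma\mu/(6M),\sqrt{s_*/2}\}$.

Let $h=(1-\sigma)\epsilon^2$. For $2\le k\le K$ define
$$s_k=s_*+(K-k)h,\qquad\theta_k=e^{-\lambda s_k},\qquad\phi_k=u(s_k,\cdot),$$
$$G_k(p,y)=\phi_k(p)+\phi_k'(p)(y-p).$$
By concavity, $G_k(p,y)\ge\phi_k(y)\ge\mu\theta_k$.

**Step 2: a pointwise inequality.** We claim that for $3\le k\le K$ and $x,z\in[0,1]$,
$$G_{k-1}(x,z)-\phi_k(z)+\mu\theta_k\mathbf 1[|z-x|<\epsilon]\ge\tfrac12\sigma\mu\theta_k\epsilon^2.\tag{6}$$
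Let $I$ be the interval between $x$ and $z$. Taylor's formula gives
$$G_{k-1}(x,z)-\phi_k(z)=\int_I2v(s_{k-1},r)\,|z-r|\,dr-\int_{s_k}^{s_k+h}v(s,z)\,ds.$$

Suppose $|z-x|<\epsilon$. The first integral is nonnegative, and the second is at most $M\theta_k\epsilon^2\le\mu\theta_k/2$. So (6) holds.

Suppose $|z-x|\ge\epsilon$. Restrict the first integral to points within $\epsilon$ of $z$. By (5) it is at least $\epsilon^2\big(v(s_k,z)-2M\theta_k\epsilon\big)$, while the second is at most $h\,v(s_k,z)+M\theta_k\epsilon^3$. Their difference is at least $(\sigma\mu-3M\epsilon)\theta_k\epsilon^2$. Since $\epsilon\le c$, this proves (6).

**Step 3: the potential.** Let $A_k=\sum_{t\in S_{k+1}}G_k(p^{t,k},y^t)$. Every day that ends at round $k$ has $G_k(z,y)\ge\mu\theta_k$. So for $3\le k\le K$,
$$A_k-A_{k-1}\le\sum_{t\in S_k}\Big(G_k(z,y)-G_{k-1}(x,y)-\mu\theta_k\mathbf 1[|z-x|<\epsilon]\Big).$$
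We also have
$$G_k(z,y)-G_{k-1}(x,y)=\phi_k(z)-G_{k-1}(x,z)+\big(\phi_k'(z)-\phi_{k-1}'(x)\big)(y-z).$$
Apply Lemma 3.4, with constant $2M\theta_k$, to the last term, and apply (6) to the rest. This gives
$$A_k-A_{k-1}\le-\tfrac12\sigma\mu\theta_k\epsilon^2N_{k-1}+M\theta_k(c\epsilon^2N_{k-1}+R)\le M\theta_kR.$$

**Step 4: the endpoints.** Lemma 3.4 with $F=\phi_2'(z)$ gives
$$A_2\le T\phi_2(1/2)+M\theta_2(c\epsilon^2T+R)\le(1+\sigma)T\,\Psi(s_2/W^2)+M\theta_2R.$$
At the other end, $G_K(p,y)\ge u(s_*,y)\ge1-\sigma$, so $A_K\ge(1-\sigma)N_K$.

Since $s_*\ge2h$, we have $s_2\ge Kh$. Therefore $s_2/W^2\ge(1-5\sigma)\epsilon^2K=(1-\gamma)\epsilon^2K$. Also $\sum_k\theta_k\le1+1/(\lambda h)$. Combining these facts with Step 3,
$$N_K\le\frac{1+\sigma}{1-\sigma}\,T\,\Psi\big((1-\gamma)\epsilon^2K\big)+\frac{MR}{1-\sigma}\Big(1+\frac1{\lambda h}\Big).$$
The first coefficient is at most $1+\gamma$, and the last term is $O_\gamma(R/\epsilon^2)$. ∎

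For the logarithmic bound, only one party has to make progress.

**Corollary 3.6** (An Uncalibrated Human). *Let the model have slack $(b_m,R_m)$. Assume only that, for some $b_h,R_h\ge0$ and every even $k$, the human satisfies*
$$\sum_{t\in S_k}(z-y)^2\le\sum_{t\in S_k}(x-y)^2+b_h|S_k|+R_h.$$
*Then (1) holds with $\kappa=\epsilon^2-b_h-b_m$, provided this is positive.*

*Proof.* Add the human's inequality to (4) for the model's next round, and apply Lemma 3.5 with $a=\epsilon^2$. ∎

The threshold cannot be raised. Suppose every label is $0$, the model always says $0$, and the human always says $\epsilon$. Then the model is perfectly calibrated, $b_h=\epsilon^2$, and no conversation ends.

We now give the reduction. Its input is an arbitrary *base predictor*, which may use the agent's features, the conversation so far and all past days. At round 1 the model sends its base prediction unchanged.

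> **Algorithm 1 (Revise).** For each of your rounds $k\ge2$, keep a weight $w_k$, initially $w_0=\epsilon^2/100$.
>
> 1. At round $k$, let $x$ be the message received and $s$ the base prediction. Send $z=x+w_k(s-x)$.
> 2. When the label $y$ arrives, update each weight used that day by $w_k\leftarrow w_k\big(1+\frac14(s-z)(y-z)\big)$.

**Theorem 3.7.** *Against any labels and any interlocutor, an agent running Algorithm 1 satisfies, at each of its rounds $k\ge2$,*
$$\sum_{t\in S_k}(z-y)^2\le\sum_{t\in S_k}(s-y)^2+8\ln\frac{100}{\epsilon^2},\tag{7}$$
$$L_{k-1}-L_k\ge\frac{\epsilon^2}2N_k-\frac{\epsilon^2}{12}.\tag{8}$$
*If both agents run it, then for every $T\ge1$ and $k\ge2$,*
$$N_k\le2Te^{-\epsilon^2(k-2)/6}.$$
*In particular, with no cap on rounds, every conversation ends within $3+6\epsilon^{-2}\ln(2T)$ rounds. For every $j\ge1$, the total squared error of the final messages is at most*
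$$L_j-\frac{\epsilon^2}3\sum_{k>j}N_k+\frac{\epsilon^2}{12}.$$

*Proof.* Fix $k$. Since $w_k(s-z)+(1-w_k)(x-z)=0$, the update multiplies $1-w_k$ by $1+\frac14(x-z)(y-z)$. Both multipliers are positive, so $w_k$ stays in $(0,1)$.

Let $q$ stand for either $s$ or $x$, with initial weight $\omega=w_0$ or $\omega=1-w_0$ respectively. Its final weight is at most 1, so
$$\sum_{t\in S_k}\ln\big(1+\tfrac14(q-z)(y-z)\big)\le\ln(1/\omega).$$
Since $\ln(1+r)\ge r-r^2$ for $r\ge-1/2$, it follows that
$$\sum_{t\in S_k}(q-z)(y-z)\le\frac14\sum_{t\in S_k}(q-z)^2+4\ln(1/\omega).$$
By (3),
$$\sum_{t\in S_k}\big((q-y)^2-(z-y)^2\big)\ge\frac12\sum_{t\in S_k}(q-z)^2-8\ln(1/\omega).$$
The choice $q=s$ gives (7). The choice $q=x$ gives (8), because $8\ln\frac1{1-w_0}\le8\epsilon^2/99\le\epsilon^2/12$.

Now let both agents run the algorithm, with an arbitrarily large cap. Lemma 3.5 with $a=\epsilon^2$, $b=0$ and $R=\epsilon^2/6$ gives
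$$N_k\le\tfrac32Te^{-\epsilon^2(k-2)/6}+\tfrac14.$$
Either $N_k=0$ or $\frac34N_k\le N_k-\frac14$. The tail bound follows, and so a large enough cap is never reached.

Finally, by (8), a round with $N_k\ge1$ gains at least $\epsilon^2N_k/3$. The first round with $N_k=0$ loses at most $\epsilon^2/12$, and later rounds change nothing. ∎

Algorithm 1 need not be conversation calibrated. It directly enforces the consequence of calibration that agreement requires. Agreement alone could be obtained by always repeating the other party. Inequality (7) excludes this whenever the base predictor has something substantial to add.

## 4 Agreement in $d$ Dimensions

As in [CGGR25], we impose calibration on each coordinate separately, bucketing by the same coordinate of the previous message. In this section $E_k$ is the sum of the $d$ coordinatewise errors, and slack refers to this sum. Write $b=b_h+b_m$ and $R=R_h+R_m$.

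**Theorem 4.1.**

*(a) Let predictions and labels lie in $[0,1]^d$, with agreement measured in $\ell_\infty$. If $b\le\epsilon^2$, then*
$$N_k\le\tfrac32\big(Te^{-\epsilon^2(k-2)/(6d)}+R/\epsilon^2\big).$$

*(b) Let them be distributions on $d\ge2$ outcomes, with agreement measured in $\ell_1$. If $b\le\epsilon^2/(2d)$, then*
$$N_k\le\tfrac32\big(Te^{-\epsilon^2(k-2)/(48\ln(2d))}+2dR/\epsilon^2\big).$$

*(c) Let $\epsilon,\delta\le1/16$. There are exactly calibrated transcripts in which more than a $\delta$ fraction of conversations last $\Omega(d\log(1/\delta)/\epsilon^2)$ rounds in setting (a), and $\Omega(\log d\log(1/\delta)/\epsilon^2)$ rounds in setting (b).*

*Proof.* (a) Use the loss $\|p-y\|_2^2\in[0,d]$. Applying (3) and Lemma 3.4 in every coordinate gives
$$L_{k-1}-L_k\ge\sum_{t\in S_k}\|z-x\|_2^2-E_k\ge\epsilon^2N_k-E_k.$$
Now apply Lemma 3.5 with $\kappa=\epsilon^2$.

(b) Write $\tilde p_j=(p_j+1/d)/2$, and use the loss $-\sum_j\tilde y_j\ln\tilde p_j\in[0,\ln(2d)]$. Then
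$$\mathrm{Loss}(x,y)-\mathrm{Loss}(z,y)=\mathrm{KL}(\tilde z\,\|\,\tilde x)+\frac12\sum_j(y_j-z_j)\ln\frac{\tilde z_j}{\tilde x_j}.$$
By Pinsker's inequality the first term is at least $\|z-x\|_1^2/8$. Each logarithm is bounded by $d$ and is $d$-Lipschitz in $x_j$ and in $z_j$. Lemma 3.4 therefore gives
$$L_{k-1}-L_k\ge\epsilon^2N_k/8-dE_k/4.$$
Apply Lemma 3.5 with $a=\epsilon^2/4$ and $\kappa=\epsilon^2/8$.

(c) It suffices to construct martingales. Let $Q$ be the largest even integer at most $1/(4\epsilon)$. Start $Z$ at the center $o$ of $[0,1]^r$. At each step, move the first coordinate not yet in $\{0,1\}$ by $\pm1/Q$, with equal probabilities.

After $H=\lfloor rQ^2/8\rfloor$ steps, $\mathbb E\|Z-o\|_2^2\le r/8$. The process halts only at squared distance $r/4$. So with probability at least $1/2$, all $H$ steps have size at least $4\epsilon$.

For (a), take $r=d$. For (b), take $r=\lfloor\log_2d\rfloor$ and replace each point of the cube by the corresponding product distribution on $\{0,1\}^r$. This map is affine in each coordinate, so $Z$ remains a martingale. Each nonzero step has $\ell_1$ size $2/Q$.

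Stop $Z$ after $H-1$ steps if it is then at distance at least $2\epsilon$ from $o$, in the agreement norm. Otherwise stop it after $H$ steps. On the event above, the triangle inequality puts the stopped value $Z^*$ at distance at least $2\epsilon$ from $o$.

A *phase* follows the martingale $(o+Z)/2$ until it stops, and then jumps to $o$ or to $Z^*$ with equal probability. At $o$ a new phase begins, and otherwise the process stays put. With probability at least $1/4$, a phase makes at least $H$ steps, all of size at least $\epsilon$, and returns to $o$. So the conversation lasts at least $jH$ rounds with probability at least $4^{-j}$. Take $j=\lceil\log_4(1/\delta)\rceil-1$ phases. ∎

## 5 Agreement when Communicating Decisions

Let $\mathcal A$ be a finite action set. The utility $U(a,y)\in[0,1]$ is linear and $\Lambda$-Lipschitz in the $d$-dimensional label $y$, with respect to $\ell_1$. The speaker holds a private forecast $\hat y^{t,k}$ and announces a best response $a^{t,k}$ to it. The conversation stops when the speaker finds the previous recommendation acceptable:
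$$U(a^{t,k-1},\hat y^{t,k})\ge U(a^{t,k},\hat y^{t,k})-\epsilon.$$
Both parties then regard $a^{t,k-1}$ as $\epsilon$-optimal. This is the rule used in the proof of the action theorem of [CGGR25]. Their formal definition also tests the new action against the previous speaker's old forecast, and we make no claim for that variant.

An agent is *$f$-decision-conversation-calibrated* if the following holds at each of its rounds $k\ge2$. On the $\tau$ days of $S_k$ with any given pair $(a^{t,k-1},a^{t,k})$, every coordinate of $\sum(\hat y^{t,k}-y^t)$ has magnitude at most $f(\tau)$. With $f_h,f_m$ as in Definition 2.1, the error parameter of [CGGR25] is
$$\Gamma=\frac{2\Lambda d|\mathcal A|^2}T\Big(f_h\big(T/|\mathcal A|^2\big)+f_m\big(T/|\mathcal A|^2\big)\Big).$$

**Theorem 5.1.** *For decision-conversation-calibrated agents,*
$$\frac{N_k}T\le\frac32e^{-\epsilon(k-2)/3}+\frac{3\Gamma}{4\epsilon}.$$
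*If $\Gamma\le\epsilon\delta$, they agree within $2+\lceil\frac3\epsilon\ln\frac6\delta\rceil$ rounds on a $1-\delta$ fraction of days. For $\epsilon,\delta\le1/4$, this is optimal up to a constant factor, even with two actions and $\Gamma=0$.*

*Proof.* Use the loss $1-U$. Then
$$L_{k-1}-L_k=\sum_{t\in S_k}\big(U(a^{t,k},y^t)-U(a^{t,k-1},y^t)\big).$$
Group the days by their pair of actions, and replace $y^t$ by $\hat y^{t,k}$. By linearity, the Lipschitz bound and Jensen's inequality, this changes the sum by at most $2\Lambda d|\mathcal A|^2f(T/|\mathcal A|^2)$, where $f$ is the speaker's error function. Afterwards every term is nonnegative, and $N_k$ of them exceed $\epsilon$. Apply Lemma 3.5 with $a=2\epsilon$, $b=0$ and $R=\Gamma T$.

For the lower bound, let the label be a distribution on two outcomes, with $U(a,y)=y_a$. The forecast of the first outcome starts at $\frac12+\epsilon$. It moves to $\frac12-\epsilon$ with probability $\rho=\frac{1-2\epsilon}{1+2\epsilon}$, and otherwise to $1$. It behaves symmetrically from $\frac12-\epsilon$. This is a martingale. At each crossing the previous action is $2\epsilon$-suboptimal, so $N_k/T\ge\rho^{k-1}=e^{-O(\epsilon k)}$. ∎

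## 6 Bayesian Agreement Theorems

Consider one conversation in the canonical setting between Bayesians who share a prior and announce posterior means. The speaker at round $k$ knows $x$, $z$ and the fact that the round was reached. Hence
$$\mathbb E\big[\mathbf 1[\ell\ge k]\,F(x,z)(y-z)\big]=0$$
for every bounded $F$. This is Lemma 3.4 with $E_k=0$ and with an expectation in place of the sum over days. The proofs of Theorems 3.1 and 3.2 then apply unchanged. They give
$$\Pr[\ell>K]\le\tfrac32e^{-\epsilon^2(K-2)/3}$$
and, for $\epsilon\le c$,
$$\Pr[\ell>K]\le(1+\gamma)\Psi\big((1-\gamma)\epsilon^2K\big).$$

For a matching example we want the posteriors to perform a simple random walk. Each speaker must learn the next step while remaining unbiased about later ones. Parity-based constructions hide future steps in [Aar05, SHGCRG26], and [GP23] realizes individual sequences of opinions. We need the exact law of the walk, including near the barriers.

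**Theorem 6.1.** *For every $\gamma\in(0,1)$, every sufficiently small $\epsilon$ and every $K\ge2$, there is a finite prior under which two Bayesians satisfy*
$$\Pr[\ell>K]\ge(1-\gamma)\,\Psi\big((1+\gamma)\epsilon^2K\big).$$
*The same lower bound holds for $N_K/T$ on some exactly calibrated transcript.*

*Proof.* Let $Q$ be the largest even integer at most $1/\epsilon$. Let $X_1=1/2,X_2,\dots,X_{K+1}$ be a simple random walk with steps $\pm1/Q$, absorbed at $0$ and $1$. The label is $X_{K+1}$.

After drawing the path, define a bit $I_\omega$ for every possible history $\omega$ of length $k\le K-1$:

- If $\omega$ is a prefix of the path, let $I_\omega=\mathbf 1[X_{k+2}=X_k]$.
- Otherwise, draw $I_\omega$ independently, equal to 1 with probability $\Pr[X_{k+2}=X_k\mid\omega]$.

The model sees the bits for all histories of odd length. The human sees $X_2$ and the bits for all histories of even length.

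Fix one agent, and cut the path into two-step blocks starting at that agent's rounds. Apart from possible single steps at the two ends, which keep their original laws, the joint probability of the agent's bits and the path is
$$\prod_{\omega}\Pr[I_\omega\mid\omega]\;\cdot\prod_{\omega\text{ on the path}}\Pr[\text{next block}\mid\omega,I_\omega].$$
Both products run over histories of that agent's parity. The first does not depend on the path. So, given all the agent's bits, the block after $\omega$ is drawn conditionally on $\omega$ and $I_\omega$ alone.

If $I_\omega=1$, the increment over the block is zero. Its mean given $\omega$ is zero, so its mean given $\omega$ and $I_\omega=0$ is zero too. Thus, at each of the agent's rounds $k$,
$$\mathbb E[X_{K+1}\mid\text{features},X_1,\dots,X_k]=X_k.$$

The agent can also compute $X_k$ from its features and $X_1,\dots,X_{k-1}$. This is clear for $k\le2$, and when $X_{k-1}\in\{0,1\}$. Otherwise $X_k$ is either $X_{k-2}$ or $2X_{k-1}-X_{k-2}$, and the bit for $(X_1,\dots,X_{k-2})$ says which. By induction, the message at round $k$ is $X_k$. Hence $\Pr[\ell>K]\ge\Pr[\tau>K]$, where $\tau$ is the number of steps the walk takes until absorption.

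Let $s=\epsilon^2K$. By Donsker's theorem, $\epsilon^2\tau$ converges in law to the Brownian exit time, whose distribution is continuous. So for small $\epsilon$, we have $\Pr[\tau>K]\ge(1-\gamma)\Psi(s)$ uniformly over $s\le1/\gamma$.

For $s>1/\gamma$, note that each step multiplies $\mathbb E\sin(\pi X_k)$ by $\cos(\pi/Q)$. So for small $\epsilon$,
$$\Pr[\tau>K]\ge\cos^K(\pi/Q)\ge e^{-(1+\gamma/2)\pi^2s/2}\ge\frac4\pi e^{-(1+\gamma)\pi^2s/2}\ge\Psi((1+\gamma)s).$$
The transcript is obtained from the same walk, as in Section 2.2. ∎

**Corollary 6.2.** *Let $K^*(\epsilon,\delta)$ be the least $K$ such that $N_K\le\delta T$ on every exactly calibrated transcript. As $\epsilon\to0$, uniformly in $\delta\in(0,1/2]$,*
$$K^*(\epsilon,\delta)=(1+o(1))\frac{\Psi^{-1}(\delta)}{\epsilon^2}.$$
*The same formula holds for Bayesians, in the worst case over priors. The upper bound also holds for conversation-calibrated agents with $\beta=o(\epsilon^2\delta)$.*

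*Proof.* The function $-\Psi'/\Psi$ is continuous and positive on $(0,\infty)$, and tends to $\pi^2/2$. So multiplying $\delta\le1/2$ by $1\pm O(\gamma)$ changes $\Psi^{-1}(\delta)$ by $O(\gamma)$, while $\Psi^{-1}(\delta)\ge\Psi^{-1}(1/2)>0$. Apply Theorems 3.2 and 6.1, and let $\gamma\to0$.

Conversation-calibrated agents have slack $(\beta/3,\,4\beta T/3)$. For them the last term of Theorem 3.2 is $o(\delta T)$. ∎

The additive term $R/\epsilon^2$ is also necessary.

**Proposition 6.3.** *For every $\epsilon\le1/2$ and every $K$, there is a transcript with some number $T_0\ge1$ of days such that $N_K=T_0$ and $e_k\le8\epsilon^2T_0$ for all $2\le k\le K$ and all bucket widths.*

*Proof.* Take $Q$ as in Theorem 6.1, so that $Q\ge1/(2\epsilon)$. Modify the walk so that it jumps from $0$ or $1$ to $1/2$. Its stationary law is symmetric, and gives the endpoints total mass $1/(1+Q^2/4)\le16\epsilon^2$.

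Draw $X_1$ from this law, and draw $y\in\{0,1\}$ with mean $X_1$. From an interior point $x$, move to a neighbor $z$ with probability $z/(2x)$ if $y=1$, and $(1-z)/(2(1-x))$ if $y=0$. From an endpoint, jump to $1/2$.

By Bayes' rule and induction, every $X_k$ has the stationary law and satisfies $\mathbb E[y\mid X_k]=X_k$. Moreover $\mathbb E[y\mid X_{k-1},X_k]=X_k$ whenever $X_{k-1}$ is interior.

List the paths as days, in proportion to their probabilities. Every step has size at least $\epsilon$, so $N_K=T_0$. At round $k$, replacing $1/2$ by $y$ on the days that have just left an endpoint makes every part perfectly calibrated. This costs at most $8\epsilon^2T_0$. ∎

We may add any number of days on which both messages and the label are $0$. The agents then have slack $(g,R)$ with $R=32\epsilon^2T_0$, for every $g$, and $R/(32\epsilon^2)$ days remain unresolved after round $K$.

## 7 Discussion and Conclusion

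To first order, the slowest calibrated conversation and the slowest Bayesian conversation are the same simple random walk. Conditioning on the last message is therefore as good, for worst-case speed, as conditioning on everything. If one gives up the leading constant, a single regret inequality per round is enough, and it can be maintained with one number per round.

These results concern the speed of agreement and the gain over the initial predictions. They do not say that the parties learn everything their joint features would reveal.

## References

- [Aar05] S. Aaronson. The complexity of agreement. STOC 2005.
- [Aum76] R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
- [BEHR26] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.
- [BGHN23] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC 2023.
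- [CGGGRS25] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075.
- [CGGR25] N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. STOC 2025. Our comparisons refer to arXiv:2411.19791.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [Dub62] L. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics*, 1962.
- [EKMW08] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- [FRS18] D. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT 2018.
- [GP82] J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
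- [GP23] J. Geanakoplos, H. Polemarchakis. Rational dialogues. arXiv:2305.10164.
- [HZC22] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656.
- [Ney13] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 2013.
- [Sav71] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- [SHGCRG26] M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215.
- [SNL14] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NIPS 2014.

## A Extension to Multiple Agents

Let $n\ge3$ agents speak cyclically, one per round. From round $n$ on, the protocol of [CGGR25] stops when the last $n$ messages are all within $\epsilon/2$ of a designated one among them. We use only two facts about this rule. A window of diameter below $\epsilon/2$ stops the conversation, and a window of diameter at least $\epsilon$ does not.

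Say that the agents have *pairwise slack* $(b,R)$ if Definition 2.2 holds at every round $k$ with buckets formed from $p^{t,j}$, separately for each $j\ge1$ with $k-n<j<k$.

**Theorem A.1.** *Let $D=1+\lceil\log_2(n-1)\rceil$ and $\kappa=\epsilon^2/(32D^2)$. If the agents have pairwise slack $(b,R)$ with $nb\le\kappa$, then*
$$N_{1+i(n-1)}\le\tfrac32\big(Te^{-\kappa i/3}+nR/\kappa\big).$$
*So if $nR\le\kappa\delta T/3$, then $O(n\log^2n\,\log(2/\delta)/\epsilon^2)$ rounds suffice on a $1-\delta$ fraction of days.*

*Proof.* We use the dyadic decomposition from the Rademacher–Menshov inequality. For $k-n<j<k$, identity (3) and Lemma 3.4 give
$$L_j-L_k\ge\sum_{t\in S_k}(p^{t,k}-p^{t,j})^2-bN_j-R-(N_j-N_k).\tag{9}$$
The last term pays for the days that end strictly between rounds $j$ and $k$.

Fix a block of rounds $[J,J']$ with $J'=J+n-1$. For each level $0\le l<D$, cut the block at $J$ plus the multiples of $2^l$.

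On a day with $\ell^t>J'$, some round $i$ in the block has $|p^{t,i}-p^{t,J}|\ge\epsilon/4$. The interval $[J,i]$ is a union of at most $D$ pieces, one for each nonzero binary digit of $i-J$. By Cauchy–Schwarz, the squared increments over these pieces sum to at least $\epsilon^2/(16D)$.

Sum (9) over all pieces of all levels, and divide by $D$. This gives
$$L_J-L_{J'}\ge(1+2\kappa)N_{J'}-(1+\kappa)N_J-nR.$$
Now apply Lemma 3.5 with $r=n-1$. ∎

In [CGGR25], a bound of $O(n/(\epsilon^2\delta))$ is stated under a weaker hypothesis: agent 1 is calibrated with respect to everyone, and the others only with respect to agent 1. The telescoping sum in that proof counts one improvement per round, where the accompanying lemma supplies one per cycle. The next example shows that some stronger hypothesis is needed.

**Proposition A.2.** *For $\epsilon\le1/4$, under this weaker hypothesis and with zero calibration error, half of all conversations can last $\Omega(n^2/\epsilon^2)$ rounds.*

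*Proof.* Let $Q$ be the largest even integer at most $1/(2\epsilon)$. Each day, draw a *dissenter* uniformly from $\{2,\dots,n\}$, and set $X_1=1/2$. Agent 1 opens cycle $i$ by announcing $X_i$. If $X_i\in\{0,1\}$, everyone repeats it and $X_{i+1}=X_i$. Otherwise draw a uniform sign $\xi$, and proceed as follows.

- With probability $1/n$, the cycle is *informative*. All other agents say $X_i+\xi/(2Q)$, and $X_{i+1}=X_i+\xi/Q$.
- Otherwise the dissenter says $X_i+\xi/(2Q)$, the rest say $X_i$, and $X_{i+1}=X_i$.

Run $H=\lfloor nQ^2/8\rfloor$ cycles. The label is $X_{H+1}$, which everyone announces from then on.

While $X_i$ is interior and $i\le H$, every window contains a message of agent 1 and a message of the dissenter. These differ by an odd multiple of $1/(2Q)\ge\epsilon$, so the conversation continues. Since $\mathbb E(X_{H+1}-\frac12)^2\le H/(nQ^2)\le1/8$, it lasts at least $nH$ rounds with probability at least $1/2$.

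It remains to check calibration. Agent 1 announces the mean label given all earlier messages. Fix another agent and an interior value $X_i$. That agent deviates from $X_i$ in an informative cycle with probability $1/n$, and in an uninformative one with probability $(1-\frac1n)\frac1{n-1}=\frac1n$. So, given a deviation with sign $\xi$, the mean label is $X_i+\xi/(2Q)$. Given no deviation, it is $X_i$. When $X_i\in\{0,1\}$, the message equals the label. Listing the outcomes as days, in proportion to their probabilities, gives the transcript. ∎
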